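# Partial local stability of a Lamperti chain perturbed by a critical queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markov chain with two components, which move independently given the present state. The second is an autonomous, critically loaded queue with bounded increments. The first follows an ergodic kernel of Lamperti type with bounded jumps, and receives a bounded perturbation whenever the queue is empty. We prove that its distribution converges pointwise to $p$ times its unperturbed stationary distribution. The constant $p$ equals one if and only if the limiting mean of the perturbation does not exceed an explicit threshold. Above the threshold $0<p<1$, and we find $p$ exactly. The results apply to birth and death chains and to a polling system.

## 1. Introduction

A Markov chain with no stationary distribution may still have a component that settles down. Adan, Foss, Shneer and Weiss [1] call this *local stability*. They consider chains $(X_1,X_2)$ in which $X_1$ follows an ergodic kernel $P$ whenever $X_2>0$. They show that $X_1$ converges to the stationary distribution $\mu$ of $P$ if $X_2\to\infty$ almost surely, or if $X_2\to\infty$ in probability and the chain is monotone. They also give an example in which $X_2$ is a reflected simple random walk and $X_1$ escapes to infinity. There, each visit of $X_2$ to zero gives $X_1$ a jump whose moment of order $1/2$ is infinite.

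In these results either all of $\mu$ appears in the limit or none of it does. We ask whether bounded perturbations at the zeros of $X_2$ can remove a *part* of $\mu$, and if so, how much.

A critical queue is empty about $\sqrt n$ times in $n$ steps, so such perturbations act on the diffusive scale. It is therefore natural to take for $P$ a kernel whose restoring force acts on the same scale. These are the kernels of Lamperti [8, 9]. At a high level $x$ they have variance close to $\sigma^2$ and drift asymptotic to $-\gamma\sigma^2/x$, and they are ergodic when $\gamma>1/2$.

We answer the question for such kernels with bounded jumps, when $X_2$ is a single autonomous critical queue and the two components move independently given the present state. Let $a$ be the limiting mean of a perturbed step at high levels. Let $b$ be this mean in the units of (1) below, so that $b=2a/\sigma$ when $X_2$ is a reflected simple random walk. Then
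$$\mathbf P(X_1(n)=j)\to p\,\mu_j,\qquad\text{and}\qquad p=1\iff b\le b_c:=\frac{\sqrt\pi\,\Gamma(\gamma+\frac12)}{\Gamma(\gamma)}.$$
This is Proposition 1, in Section 3. Proposition 2, in Section 4, shows that $0<p<1$ for $b>b_c$ and gives $p$ explicitly. The examples come first, in Section 2.

Local stability in the presence of critical nodes goes back to Goodman and Massey [6], for Jackson networks. Networks with infinite supply are treated in [16], and Popov [14] has classified recurrence of Jackson networks with critical nodes. Craiu et al. [3] show that an ergodic lattice chain with bounded steps remains tight under bounded modifications on a bounded set of *states*. Our modifications occur instead on a set of *times* of zero density. Perturbations by a null recurrent motion are studied for dynamical systems in [13]. To our knowledge, neither the threshold nor the value of $p$ has been found before.

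Three of our tools are borrowed. Homogeneous harmonic functions are used for reflected Brownian motion in [17, 7]. Perturbing such functions to obtain Lyapunov functions for random walks is a standard device [12]. The reduction of a boundary value problem in a wedge to a difference equation comes from diffraction theory [11], and we carry it out with the Kontorovich–Lebedev transform.

## 2. Examples of partial local stability

In both examples $X_2$ is a simple symmetric random walk reflected at zero, as in [1].

### 2.1. A birth and death chain

While $X_2>0$, let $X_1$ move from $i$ to $i+1$ with probability
$$u_i=\frac{i+1}{2(i+1+\gamma)},$$
and to $(i-1)^+$ otherwise. When $X_2=0$, let $X_1$ increase by an independent bounded random integer with mean $a$. Here $\sigma=1$ and $b=2a$.

For $\gamma=1$, local stability holds if and only if $a\le\pi/4$. Thus it can fail even when no coordinate ever changes by more than one.

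For $\gamma=3/2$ it holds if and only if $a\le1$, and
$$p=\frac{3a-1}{2a(2a-1)}\qquad\text{for }a>1.$$
An upward jump of size one at each zero of $X_2$ leaves the limit unchanged. A jump of size two gives $\mathbf P(X_1(n)=j)\to\frac5{12}\mu_j$.

### 2.2. A polling system

Drifts of order $1/x$ arise in critical polling systems even when all rates are constant [2, 10]. Consider one server and two stations in slotted time. The server serves one customer per slot at its current station. If that station is empty, it moves at once to the other one and serves up to two customers in that slot. At the end of each slot, each station receives a customer with probability $1/2$, independently.

Let $i$ and $j$ be the queue lengths at the attended and unattended stations, and let $A,A'$ be the arrivals. The next state is
$$(i-1+A,\ j+A')\quad\text{if }i>0,\qquad\qquad((j-2)^++A,\ A')\quad\text{if }i=0.$$
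This chain is irreducible and aperiodic on $\mathbb Z_+^2$. Put $m=i+j$ and $F(i,j)=m-j/m$, with $F(0,0)=0$. With $\eta=A+A'-1$, the increment of $F$ is
$$\eta-\frac{A'}m+\frac{j\eta}{m^2}\mathbf 1\{i>0\}+O(m^{-2}).$$
Its mean is $-1/(2m)+O(m^{-2})$ and its second moment tends to $1/2$. Hence $\sigma^2=1/2$ and $\gamma=1$.

Now let $X_2$ be a third queue. In each slot in which it is empty, its server brings one extra customer to the polling system with probability $a$. Then $b=2\sqrt2\,a$. The third server is idle for a vanishing fraction of time, yet the polling system is locally stable if and only if
$$a\le\frac{\pi}{4\sqrt2}\approx0.555.$$

## 3. The threshold for local stability

Let $P$ and $Q$ be transition matrices on a countably infinite set $S$. Let $F:S\to[0,\infty)$ have finite sublevel sets. Write $\Delta$ for the one-step increment of $F$, and $\mathbf E_i^P,\mathbf E_i^Q$ for expectations under the two kernels from state $i$.

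**Proposition 1.** *Let $X(n)=(X_1(n),X_2(n))$ be a Markov chain on $S\times\mathbb Z_+$ satisfying the following conditions.*

1. *$X_2(n+1)=\max\{0,X_2(n)+\xi(n+1)\}$, where $\xi(n+1)$ is independent of the history up to time $n$. The $\xi(n)$ are i.i.d. bounded integers with $\xi\ge-1$, $\mathbf E\xi=0$ and $\mathbf E\xi^2=v^2>0$. Put $q=\mathbf P(\xi=-1)$.*
2. *Given this history and $\xi(n+1)$, the component $X_1$ makes a transition according to $P$ if $X_2(n)>0$, and according to $Q$ if $X_2(n)=0$. The matrix $P$ is irreducible and aperiodic.*
3. *$|\Delta|$ is bounded by a constant under both kernels. For some $\sigma>0$, $\gamma>1/2$ and $a\in\mathbb R$, as $F(i)\to\infty$,*
$$\mathbf E^P_i\Delta^2\to\sigma^2,\qquad F(i)\,\mathbf E_i^P\Delta\to-\gamma\sigma^2,\qquad\mathbf E_i^Q\Delta\to a.$$

*Let $\mu$ be the stationary distribution of $P$, and put*
$$b=\frac{av}{q\sigma},\qquad b_c=\frac{\sqrt\pi\,\Gamma(\gamma+\frac12)}{\Gamma(\gamma)}.\tag{1}$$
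*Then there is a constant $p=p(\gamma,b)$ such that, for every initial state and every $j\in S$,*
$$\mathbf P(X_1(n)=j)\to p\,\mu_j.$$
*Moreover, $F(X_1(n))/(\sigma\sqrt n)$ has a limiting distribution, which depends only on $(\gamma,b)$ and gives mass $p$ to zero. We have $p=1$, that is, $X_1(n)$ converges to $\mu$ in total variation, if and only if $b\le b_c$.*

**Proof.** We construct a continuous model that bounds the rescaled chain from above. We then show that one strictly increasing function has the same limiting mean for both, which forces equality. The letter $C$ denotes finite positive constants.

The drift of $F^2$ under $P$ tends to $-(2\gamma-1)\sigma^2<0$. By Foster's criterion $P$ is ergodic, and the hitting time $\tau_j$ of a fixed state $j$ satisfies
$$\mathbf E^P_i\tau_j\le C(1+F(i)^2).\tag{2}$$

*Step 1: harmonic functions.* For $x>0$ and $y\ge0$ put $r=\sqrt{x^2+y^2}$ and
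$$\mathcal Lf=f_{xx}+f_{yy}-\frac{2\gamma}xf_x.$$
Differentiation shows that $k(x,y)=x^{2\gamma+1}r^{-2\gamma-2}$ satisfies $\mathcal Lk=0$. For $0<\theta\le1$ define
$$h_{\theta,\gamma}(x,y)=\int_0^\infty\frac{((xt-y)^+)^\theta}{(1+t^2)^{\gamma+1}}\,dt=\int_0^\infty t^\theta k(x,y+t)\,dt.$$
The function $h=h_{\theta,\gamma}$ satisfies $\mathcal Lh=0$ and $0<h\le Cx^\theta$, and we set $h(0,y)=0$. The first formula gives $h_x>0$. The second gives $h_y=-\theta\int_0^\infty t^{\theta-1}k(x,y+t)\,dt$, so $h$ is convex in $y$.

The function $x^{-2\gamma-1}h$ extends to a smooth positive function on the closed quadrant minus the origin, homogeneous of degree $\theta-2\gamma-1$. Hence $x^{-2\gamma}h_x$ is continuous and positive there, with the same degree. It follows that
$$h_x\asymp(x/r)^{2\gamma}r^{\theta-1},\qquad|\partial^mh|\le Cx^{1-m}h_x\quad(m=1,2,3),\tag{3}$$
where $\partial^m$ is any derivative of order $m$, and $\asymp$ means that the ratio lies between two positive constants.

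With $M_\theta=\int_0^\infty t^\theta(1+t^2)^{-\gamma-1}dt$ and $c(\theta,\gamma)=M_{\theta-1}/M_\theta$, we have
$$h_x(x,0)=\theta M_\theta x^{\theta-1},\qquad h_y(x,0)=-c(\theta,\gamma)\,h_x(x,0).\tag{4}$$
The function $c$ is continuous, $M_1=1/(2\gamma)$, and $c(1,\gamma)=b_c$. We write $h_1$ for $h_{1,\gamma}$.

*Step 2: the continuous model.* For $\varepsilon>0$ and continuous $\omega$ with $\omega(0)=0$, let $y=\Phi_\varepsilon(\omega)$ solve the Skorokhod problem
$$y(t)=\varepsilon+\omega(t)-\gamma\int_0^t\frac{du}{y(u)}+A(t)\ge\varepsilon.$$
Here $A$ is continuous and nondecreasing, starts at zero, and grows only when $y=\varepsilon$. The drift is Lipschitz on $[\varepsilon,\infty)$. So, by Picard iteration and Gronwall's inequality, the solution exists, is unique, and is continuous in $\omega$ for uniform convergence on bounded intervals. It is nondecreasing in $\varepsilon$, and does not decrease when a nondecreasing function is added to $\omega$.

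Let $B,B'$ be independent standard Brownian motions. Put $L(t)=\max_{u\le t}(-B'(u))$ and $W=B'+L$. Define
$$Y^\varepsilon=\Phi_\varepsilon(B+bL),\qquad Y(t)=\lim_{\varepsilon\downarrow0}Y^\varepsilon(t),$$
and let $A^\varepsilon$ be the regulator of $Y^\varepsilon$. Considering the last visit to $\varepsilon$ gives
$$Y^\varepsilon(t)\le\varepsilon+2\max_{u\le t}|B(u)|+|b|L(t).\tag{5}$$
By Brownian scaling, $(Y(t),W(t))$ has the law of $\sqrt t\,(Y(1),W(1))$. We define $p=\mathbf P(Y(1)=0)$.

Let $T$ be an independent exponential time with mean $2$, and set
$$\ell^\varepsilon(\cdot)=\mathbf E\int_0^T\mathbf 1\{Y^\varepsilon\in\cdot\}\,dL,\qquad\alpha^\varepsilon(\cdot)=\mathbf E\int_0^T\mathbf 1\{W\in\cdot\}\,dA^\varepsilon.$$
Define $\ell$ like $\ell^\varepsilon$, with $Y$ in place of $Y^\varepsilon$. Since $\mathbf EL(T)=1$, both are probability measures, and $\ell^\varepsilon\to\ell$ weakly. Suppose $f$ is $C^2$ on $[\varepsilon,\infty)\times[0,\infty)$, with $\nabla f$ and $\mathcal Lf$ of polynomial growth. Itô's formula gives
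$$\mathbf E(f-\mathcal Lf)(Y^\varepsilon(T),W(T))=f(\varepsilon,0)+\int(bf_x+f_y)(x,0)\,\ell^\varepsilon(dx)+\int f_x(\varepsilon,y)\,\alpha^\varepsilon(dy).\tag{6}$$

Let $b>b_c$ and $\varepsilon\le1$. Taking $f=x^2$ shows that $\alpha^\varepsilon$ has mass at most $C/\varepsilon$. Next take $f=h_{\theta,\gamma}$, with $\theta<1$ and $c(\theta,\gamma)<b$. All terms on the right of (6) are nonnegative, and the left side is bounded by (5). Writing $r_\varepsilon=\sqrt{\varepsilon^2+y^2}$, we get
$$\int x^{\theta-1}\ell^\varepsilon(dx)\le C,\qquad\int(\varepsilon/r_\varepsilon)^{2\gamma}r_\varepsilon^{\theta-1}\alpha^\varepsilon(dy)\le C.$$
Splitting at $r_\varepsilon=\eta$ bounds $\int(\varepsilon/r_\varepsilon)^{2\gamma}d\alpha^\varepsilon$ by $C\eta^{1-\theta}+C\varepsilon^{2\gamma-1}\eta^{-2\gamma}$. Since $\gamma>1/2$, we conclude that
$$\ell(\{0\})=0,\qquad\lim_{\varepsilon\downarrow0}\int(\varepsilon/r_\varepsilon)^{2\gamma}\alpha^\varepsilon(dy)=0.\tag{7}$$

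Now take $f=h_1$ and let $\varepsilon\downarrow0$. The last term of (6) vanishes by (3) and (7). After scaling we obtain
$$\mathbf Eh_1(Y(1),W(1))=\frac{b-b_c}{2\gamma}\,\mathbf EL(1),\qquad b>b_c.\tag{8}$$
Thus $p<1$ for $b>b_c$. As $Y$ is nondecreasing in $b$, letting $b\downarrow b_c$ in (8) shows that $p=1$ for all $b\le b_c$.

*Step 3: preliminary bounds for the chain.* Put
$$Z(n)=\frac{F(X_1(n))}\sigma,\qquad V(n)=\frac{X_2(n)}v,\qquad N(n)=\frac qv\,\#\{m<n:X_2(m)=0\}.$$
Since $\mathbf E\xi^+=q$, the process $V-N$ is a martingale with bounded increments. Also $\mathbf EV(n)^2=O(n)$, and so $\mathbf EN(n)^2=O(n)$.

The drift of $Z$ under $P$ is negative outside a finite set. Hence $Z(n)\le C+2\max_{m\le n}|M(m)|+CN(n)$, where $M$ is the martingale part of $Z$. By Doob's inequality,
$$\mathbf E\max_{m\le n}\big(Z(m)+V(m)+N(m)\big)^2=O(n).\tag{9}$$
The regulator of the reflected walk $V$ differs from $N$ by a martingale whose variance at time $n$ is $O(\mathbf EN(n))=O(\sqrt n)$. By Donsker's theorem, $(V,N)$ converges under diffusive scaling to $(W,L)$. By (9), $\mathbf EN(n)/\sqrt n\to\mathbf EL(1)$.

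*Step 4: a lower bound.* Let $b>b_c$. We show that
$$\liminf_{n\to\infty}\mathbf Eh_1\Big(\frac{Z(n)}{\sqrt n},\frac{V(n)}{\sqrt n}\Big)\ge\frac{b-b_c}{2\gamma}\,\mathbf EL(1).\tag{10}$$
Fix $b'\in(b_c,b)$. Take $\gamma'>\gamma$ and $\theta\le1$ with $c'=c(\theta,\gamma')<b'$, and let $h=h_{\theta,\gamma'}$. Then $\frac12(h_{xx}+h_{yy})=\gamma'h_x/x$. By Taylor's formula, Conditions 1–3, (3) and (4), the drift of $h(Z,V)$ when $(Z,V)=(x,y)$ equals
$$\frac{h_x(x,y)}x\,(\gamma'-\gamma+o(1))\quad\text{if }y>0,\qquad\qquad\frac qv\,h_x(x,0)\,(b-c'+o(1))\quad\text{if }y=0.$$
The errors tend to zero as $x\to\infty$, uniformly in $y$.

For any large $x_0$, put $H(n)=h(Z(n)\vee x_0,V(n))$, and let $D$ be the finite set $\{(i,0):F(i)<\sigma x_0\}$. Since $h$ is increasing in $x$ and convex in $y$, the drift of $H$ is nonnegative outside $D$. When $V=0$ and $Z\ge x_0$, it is at least $(q/v)(b'-c')h_x(Z,0)$.

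First take $\theta<1$. Fix $j$ with $F(j)>\sigma x_0$. Start the chain at $(j,0)$, and stop it when it enters $D$ or when $Z+V\ge R$. This time is finite almost surely, since $X_2$ is unbounded. Optional stopping gives, for large $R$,
$$h(F(j)/\sigma,0)\le h(x_0,0)+CR^\theta\,\mathbf P(Z+V\text{ reaches }R\text{ before }X\text{ enters }D).$$
So the last probability is at least $R^{-\theta}/C$.

The state $(j,0)$ is accessible from each state of $D$, because $P$ is irreducible and aperiodic and $X_2$ has arbitrarily long excursions. As $D$ is finite, the strong Markov property shows that the expected number of visits to $D$ before $Z+V$ reaches $R$ is at most $CR^\theta$.

Choose $R=n^\kappa$ with $1/2<\kappa<1/(2\theta)$. By (9), the probability of reaching $R$ by time $n$ tends to zero. Hence the number $N_D(n)$ of visits to $D$ before time $n$ satisfies $N_D(n)/\sqrt n\to0$ in probability. Since $N_D\le CN$, (9) gives $\mathbf EN_D(n)=o(\sqrt n)$. This holds for every large $x_0$.

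Now take $\theta=1$. Summing the drifts gives
$$\mathbf EH(n)\ge\frac{b'-c'}{2\gamma'}\,\mathbf EN(n)-C\,\mathbf EN_D(n).$$
Also $H(n)\le h_1(Z(n),V(n))+C$, since $h_{1,\gamma'}\le h_1$ and $\partial_xh_1$ is bounded. Divide by $\sqrt n$ and let $n\to\infty$. Then let $\gamma'\downarrow\gamma$ and $b'\uparrow b$. This proves (10).

*Step 5: the scaling limit.* Here $b$ is arbitrary. By Condition 3 we may choose $\varepsilon_n\to0$, with $\varepsilon_n\sqrt n\to\infty$, such that the $P$-drift of $Z$ is $-\gamma/Z+o(n^{-1/2})$ uniformly on $\{Z\ge\varepsilon_n\sqrt n\}$. For each $n$ define a process $U$ by $U(0)=0$ and
$$U(m+1)-U(m)=\begin{cases}Z(m+1)-Z(m)+\gamma/Z(m)&\text{if }Z(m)\ge\varepsilon_n\sqrt n,\\ \chi_m+b\,(N(m+1)-N(m))&\text{otherwise,}\end{cases}$$
where the $\chi_m$ are auxiliary independent fair signs.

The increments of $U-bN$ are bounded, and are conditionally independent of the corresponding $\xi$. When $X_2>0$ they have conditional mean $o(n^{-1/2})$ and conditional variance $1+o(1)$. When $X_2=0$ they have conditional mean $o(1)$, and the expected number of such steps before time $n$ is $O(\sqrt n)$.

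Let $\omega_n$ and $z_n$ be the linear interpolations of $U(m)/\sqrt n$ and $Z(m)/\sqrt n$ at times $m/n$. By the martingale functional central limit theorem [4, Theorem 7.1.4], $\omega_n$ and the rescaled pair $(V,N)$ converge jointly on $[0,1]$ to $B+bL$ and $(W,L)$.

Fix $\varepsilon>0$ and put $y_n=\Phi_\varepsilon(\omega_n)$. For large $n$ we have $z_n(0)<y_n(0)$. Suppose $z_n(t)>y_n(t)$, and consider the interval since the last time they were equal. On it $z_n\ge\varepsilon$, so only the first case in the definition of $U$ occurs. The regulator of $y_n$ can only reduce the difference $z_n-y_n$. Therefore
$$(z_n-y_n)^+(t)\le\frac\gamma{\varepsilon^2}\int_0^t(z_n-y_n)^+(u)\,du+\frac{C_\varepsilon}{\sqrt n},\qquad t\le1.$$
By Gronwall's inequality, $z_n(1)\le y_n(1)+O(n^{-1/2})$.

The variables $z_n(1)$ are tight by (9). Take any subsequential limit $z$, jointly with $(B,W,L)$. Continuity of $\Phi_\varepsilon$ gives $z\le Y^\varepsilon(1)$ for each $\varepsilon$, and so $z\le Y(1)$ almost surely.

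If $b\le b_c$, then $z=Y(1)=0$. If $b>b_c$, then (8), (10) and the uniform integrability supplied by (9) give
$$\mathbf Eh_1(z,W(1))\ge\mathbf Eh_1(Y(1),W(1)).$$
As $h_1$ is strictly increasing in $x$, again $z=Y(1)$. Thus $Z(n)/\sqrt n$ converges in distribution to $Y(1)$.

*Step 6: the limit at a fixed state.* Fix $j$ and a small $\eta>0$, and put $m=\lfloor\eta n\rfloor$. Conditioning on the path of $X_2$ gives
$$\big|\mathbf P(X_1(n)=j)-\mathbf EP^m_{X_1(n-m),j}\big|\le\mathbf P(X_2\text{ has a zero in }[n-m,n]).$$
The upper limit of the right side is at most $\mathbf P(\min_{[1-\eta,1]}W=0)$, which tends to zero with $\eta$.

Uniformly over $F(i)\le\sigma\eta\sqrt n$, (2) gives
$$|P^m_{i,j}-\mu_j|\le\mathbf P_i^P(\tau_j>m/2)+\sup_{k\ge m/2}|P^k_{j,j}-\mu_j|\le C\eta+o(1).$$
If $F(i)\ge\sigma\eta^{1/4}\sqrt n$, then $Z$ must fall below $\frac12\eta^{1/4}\sqrt n$ before $j$ is reached. Until then, its accumulated drift in $m$ steps is at most $C\eta^{3/4}\sqrt n$ in absolute value. Kolmogorov's inequality gives $P^m_{i,j}\le C\eta^{1/2}$.

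Let $n\to\infty$ and then $\eta\downarrow0$. By Step 5, the probability that $X_1(n-m)$ is in the first range tends to $p$. The probability that it lies between the two ranges has upper limit in $n$ at most $\mathbf P(0<Y(1)\le2\eta^{1/4})$, which tends to zero. Hence $\mathbf P(X_1(n)=j)\to p\mu_j$.

Finally, the total variation distance $\sum_j(\mu_j-\mathbf P(X_1(n)=j))^+$ tends to $1-p$ by dominated convergence. ∎

**Remark 1.** The ratio $b/b_c$ can be read as a traffic intensity. The unperturbed diffusion started from $x$ reaches zero at a time whose law is recalled in Section 4. The mean of $L$ at that time is $x/b_c$. So one unit of displacement lasts long enough to attract, on average, $b/b_c$ further units.

**Remark 2.** Proposition 2 of [1] assumes that $\mathbf P(X(1)\ge y\mid X(0)=x)$ is nondecreasing in $x$ for every $y$. Its proof is written for scalar components and uses a monotone stochastic recursion. Our result shows that, when $X_1$ is a vector, the assumption on orthants alone is not enough.

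Take $X_2$ and $u_i$ from Section 2.1, with $\gamma=1$. Let $X_1=(X_{11},X_{12})$ and $M=\max(X_{11},X_{12})$. At each step, each coordinate of $X_1$ becomes $M+1$ with probability $u_M$, and $(M-1)^+$ otherwise. Let the two upward events coincide when $X_2>0$, and be disjoint when $X_2=0$. The kernel used when $X_2>0$ converges from every state to a unique stationary distribution.

For $k=1,2$, the probability $t_k$ that the new $X_{1k}$ is at least $y_k$ is nondecreasing in $M$. The joint probability is $\min(t_1,t_2)$ if $X_2>0$, and $(t_1+t_2-1)^+$ if $X_2=0$. Since $X_2$ is monotone and moves independently, the assumption on orthants holds. But $(M,X_2)$ satisfies Conditions 1–3 with $a=1$. So $b=2>\pi/2=b_c$, and $X_1$ is not locally stable.

## 4. The surviving part of the stationary distribution

For complex $s$ with $|\operatorname{Re}s|<\gamma$, put
$$\lambda(s)=\frac{\Gamma\big(\frac{\gamma+1+s}2\big)\,\Gamma\big(\frac{\gamma+1-s}2\big)}{\Gamma\big(\frac{\gamma+s}2\big)\,\Gamma\big(\frac{\gamma+2-s}2\big)}.$$
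Its limits at $-\gamma$ and $\gamma$ are $0$ and $b_c$ respectively.

**Proposition 2.** *Suppose that Conditions 1–3 hold and $b>b_c$. Then $0<p<1$ and*
$$1-p=\Big(1-\frac{b_c}b\Big)\exp\left\{\int_0^\infty\log\left|\frac{b-\lambda(\frac12-\gamma+\mathrm it)}{b-\lambda(\gamma-\frac12+\mathrm it)}\right|\frac{dt}{\cosh\pi t}\right\}.\tag{11}$$
*If $\gamma=k+\frac12$ for a positive integer $k$, then $p$ is a rational function of $b$:*
$$1-p=\Big(1-\frac{b_c}b\Big)\prod_{j=1}^k\frac{b-\lambda(2j-\gamma-1)}{b-\lambda(\gamma+1-2j)}.\tag{12}$$

**Proof.** We use the continuous model of the previous proof. Let $w(x)=\ell((x,\infty))$, and let $K_s$ be the modified Bessel function of the second kind. For $|\operatorname{Re}s|<\gamma+1$ define
$$J(s)=\int_0^\infty x^\gamma K_s(x)w(x)\,dx,\qquad I(s)=\frac{J(s)}{J_0(s)},$$
where
$$J_0(s)=\int_0^\infty x^\gamma K_s(x)\,dx=2^{\gamma-1}\Gamma\Big(\frac{\gamma+1+s}2\Big)\Gamma\Big(\frac{\gamma+1-s}2\Big).$$
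The function $I$ is even and analytic in this strip.

Let $G_\nu$ denote gamma variables with shape $\nu$ and unit scale, independent of each other and of everything else. For real $s$, the function $x^\gamma K_s(x)/J_0(s)$ is the density of
$$\zeta_s=2\sqrt{G_{(\gamma+1+s)/2}\,G_{(\gamma+1-s)/2}}.$$
Thus $I(s)=\mathbf Ew(\zeta_s)$.

*Step 1: $1-p=I(\gamma)$.* Let $g$ be the last zero of $W$ before $T$. The compensation formula for Brownian excursions [15, Chapter XII] gives, for nonnegative predictable $H$ and nonnegative $\varphi$,
$$\mathbf E[H(g)\varphi(T-g)]=\mathbf E\Big[\int_0^TH\,dL\Big]\int_0^\infty\varphi(t)\frac{e^{-t/2}}{\sqrt{2\pi t}}\,dt.$$
Apply it conditionally on $B$. It shows that $Y(g)$ has law $\ell$, and that $T-g$ is independent of $Y(g)$ and distributed as $2G_{1/2}$.

Condition on $W$, on $T$, and on $B$ up to time $g$. On $[g,T]$, the process $Y^\varepsilon$ is the diffusion with drift $-\gamma/x$ and unit variance, reflected at $\varepsilon$. Until it hits $\varepsilon$, it is a Bessel process of dimension $1-2\gamma$ started from $Y^\varepsilon(g)$, and $Y^\varepsilon(g)\downarrow Y(g)$. Afterwards it is dominated by its stationary version. The stationary density is proportional to $x^{-2\gamma}$ on $[\varepsilon,\infty)$, and concentrates at zero as $\varepsilon\downarrow0$.

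So the conditional law of $Y(T)$ is that of the Bessel process started from $Y(g)$, absorbed at zero, and observed at time $T-g$. The absorption time from $x$ is distributed as $x^2/(2G_{\gamma+1/2})$; see [5]. By scaling,
$$1-p=\mathbf P(Y(T)>0)=\mathbf P\big(Y(g)^2>4G_{\gamma+1/2}G_{1/2}\big)=I(\gamma).$$
This probability is less than one, so $p>0$. Proposition 1 gives $p<1$.

*Step 2: a difference equation.* Fix a real $s\in(0,\gamma)$. Let $f_s(t)$ be the multiple of ${}_2F_1(\gamma+s,\gamma-s;\gamma+\frac12;\frac{1-t}2)$ with $f_s(0)=1$. It is smooth on $[0,1]$ and satisfies
$$(1-t^2)f_s''-(2\gamma+1)tf_s'=(\gamma^2-s^2)f_s.$$
Gauss's second summation theorem states that
$${}_2F_1\Big(u,u';\frac{u+u'+1}2;\frac12\Big)=\frac{\sqrt\pi\,\Gamma(\frac{u+u'+1}2)}{\Gamma(\frac{u+1}2)\Gamma(\frac{u'+1}2)}.$$
Applied to the hypergeometric function and to its derivative, it gives $f_s'(0)=-\Lambda$, where
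$$\Lambda=(\gamma-s)\lambda(s)=(\gamma+s)\lambda(-s).$$

In polar coordinates one checks that $\phi(x,y)=r^{-\gamma}K_s(r)f_s(y/r)$ solves $\phi_{xx}+(2\gamma/x)\phi_x+\phi_{yy}=\phi$. Put
$$\Psi(x,y)=\int_0^xu^{2\gamma}\phi(u,y)\,du.$$
For $y>0$ we have $\Psi_{xx}-(2\gamma/x)\Psi_x=x^{2\gamma}\phi_x$ and $\Psi_{yy}=\Psi-x^{2\gamma}\phi_x$. Thus $\mathcal L\Psi=\Psi$.

The bound $u^{2\gamma}|\phi_y(u,y)|\le Cu^{\gamma-s-1}$ shows that $\Psi_y$ is continuous up to $y=0$ and has polynomial growth. Together with the formula for $\Psi_{yy}$, this shows that $\Psi$ is $C^2$ on $\{x>0,\,y\ge0\}$. Moreover $|\Psi_x|\le C(x/r)^{2\gamma}$, and
$$\Psi_x(x,0)=x^\gamma K_s(x),\qquad\Psi_y(x,0)=-\Lambda\int_0^xu^{\gamma-1}K_s(u)\,du.$$
Both of these extend to bounded continuous functions on $[0,\infty)$ that vanish at zero.

Take $f=\Psi$ in (6) and let $\varepsilon\downarrow0$, using (7). We obtain
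$$b\int x^\gamma K_s(x)\,\ell(dx)=\Lambda\widehat w,\qquad\text{where }\ \widehat w=\int_0^\infty x^{\gamma-1}K_s(x)w(x)\,dx.\tag{13}$$
The recurrence relations for $K_s$ give
$$x^\gamma K_{s\pm1}(x)=(\gamma\pm s)x^{\gamma-1}K_s(x)-(x^\gamma K_s(x))'.$$
Multiply by $w$ and integrate. Fubini's theorem and (13) give $J(s\pm1)=(\gamma\pm s-\Lambda/b)\widehat w$. Since $J_0(s+1)/J_0(s-1)=(\gamma+s)/(\gamma-s)$, it follows that
$$(b-\lambda(s))\,I(s+1)=(b-\lambda(-s))\,I(s-1).\tag{14}$$
By analytic continuation, (14) holds for all $|\operatorname{Re}s|<\gamma$.

As $s\uparrow\gamma$, the variable $\zeta_{s+1}$ tends to zero in probability. So $I(s+1)\to w(0+)=1$ by (7), and (14) gives
$$I(\gamma-1)=1-b_c/b.\tag{15}$$
If $\gamma=k+\frac12$, apply (14) at $s=\gamma+1-2j$ for $j=1,\dots,k$, and use $I(1-\gamma)=I(\gamma-1)$. This proves (12).

*Step 3: an explicit solution.* For $\operatorname{Re}z>0$, the beta integral has the expansion
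$$\beta(z)=\int_0^1t^{z-1}(1-t)^{-1/2}dt=\sum_{m\ge0}\frac{c_m}{z+m},\qquad c_m>0.$$
We have $\lambda(s)=\beta(\frac{\gamma+1-s}2)/\beta(\frac{\gamma+s}2)$. Hence $\lambda$ increases from $0$ to $b_c$ on $(-\gamma,\gamma)$. If $\operatorname{Im}s>0$, the numerator has argument in $(0,\pi/2)$ and the denominator has argument in $(-\pi/2,0)$, so $\lambda(s)$ is not real. The same holds for $\operatorname{Im}s<0$ by conjugation.

Consequently $b-\lambda(s)$ avoids $(-\infty,0]$. With principal logarithms, the function
$$R(s)=\log(b-\lambda(-s))-\log(b-\lambda(s))$$
is odd and analytic for $|\operatorname{Re}s|<\gamma$. By Stirling's formula, $\lambda(s)\to\pm\mathrm i$ and $R(s)\to\pm2\mathrm i\arctan(1/b)$ as $\operatorname{Im}s\to\pm\infty$, uniformly in the strip.

For $|\operatorname{Re}s|<\gamma+1$ define $\Omega$ by $\Omega(0)=0$ and
$$\Omega'(s)=\frac\pi{8\mathrm i}\int_{c-\mathrm i\infty}^{c+\mathrm i\infty}\frac{R(z)\,dz}{\cos^2(\pi(z-s)/2)},\qquad|c|<\gamma,\quad|c-\operatorname{Re}s|<1.\tag{16}$$
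By Cauchy's theorem the choice of $c$ does not matter. The function $\Omega$ is analytic and even.

For $|\operatorname{Re}s|<\gamma$, the residue at $z=s$ gives $\Omega'(s+1)-\Omega'(s-1)=R'(s)$. Integrating from $0$, we get
$$\Omega(s+1)-\Omega(s-1)=R(s).$$
By (14), $Ie^{-\Omega}$ therefore extends to an entire function of period $2$.

*Step 4: uniqueness and evaluation.* Let $|\operatorname{Re}s|\le1$ and $t=\operatorname{Im}s$. Since $|K_s|\le K_1$, the function $J$ is bounded there, and Stirling's formula gives $|I(s)|\le Ce^{\pi|t|/2}$.

Take $c=\operatorname{Re}s/2$ in (16). The kernel has total integral $1/2$, so dominated convergence gives $\Omega'(s)\to\pm\mathrm i\arctan(1/b)$ uniformly as $t\to\pm\infty$. As $\arctan(1/b)<\pi/2$, we find that
$$|I(s)e^{-\Omega(s)}|\le Ce^{\kappa|t|}\qquad\text{for some }\kappa<\pi.$$
The Laurent series of $Ie^{-\Omega}$ in $e^{\mathrm i\pi s}$ can then have only a constant term. Hence
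$$I(\gamma)=I(\gamma-1)\,e^{\Omega(\gamma)-\Omega(\gamma-1)}.$$

Integrate (16) over $s\in[\gamma-1,\gamma]$, with $c=\gamma-\frac12$. The identity $\tan(\frac\pi4+u)+\tan(\frac\pi4-u)=2/\cos2u$ yields
$$\Omega(\gamma)-\Omega(\gamma-1)=\int_{-\infty}^\infty\frac{R(\gamma-\frac12+\mathrm it)}{2\cosh\pi t}\,dt=\int_0^\infty\frac{\operatorname{Re}R(\gamma-\frac12+\mathrm it)}{\cosh\pi t}\,dt.$$
Since $\lambda(\bar s)=\overline{\lambda(s)}$, this is the integral in (11). Step 1 and (15) now give (11). ∎

**Remark 3.** For $\gamma=3/2$ we have $b_c=2$, $\lambda(\frac12)=1$ and $\lambda(-\frac12)=\frac12$. Then (12) gives $p=(3b-2)/(2b(b-1))$, which is the formula used in Section 2.1.

For every $\gamma>1/2$, the exponential factor in (11) has a finite positive limit as $b\downarrow b_c$, and tends to one as $b\to\infty$. Thus the lost mass $1-p$ vanishes linearly at the threshold, and $p\to0$ as $b\to\infty$.

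**Remark 4.** The proofs use bounded jumps, a single autonomous queue, and conditional independence of the two components. We have not treated correlated increments or several critical queues.
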